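# The Approximation Threshold of 0-1 Quadratic Set Covering is n/2, unless FPT = W[1]

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In the 0-1 Quadratic Set Covering problem, a cover of $n$ elements pays one unit for each of its sets and one unit for each conflicting pair of its sets. Escoffier and Hammer placed the best polynomial approximation ratio between $\Omega(\ln^2 n)$ and $O(n)$, and asked for the gap to be closed. We close it, leading constant included. Unless FPT = W[1], no polynomial algorithm achieves ratio $n/2-n^{\varepsilon}$, for any fixed $\varepsilon\in(0,1)$, even if all sets are singletons. Conversely, for every constant $t$, a polynomial algorithm achieves ratio $\max(1,n/2-t)$.

The lower bound comes from a result on binary constraint satisfaction with $n$ variables, large domains and a constraint on every pair of variables. Unless FPT = W[1], no polynomial algorithm distinguishes satisfiable instances from those in which fewer than $n^{1+\varepsilon}$ constraints can be satisfied. Such a gap was previously known under the Exponential Time Hypothesis, whose refutation has recently been announced.

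## 1 Introduction

An instance of Set Covering consists of a set $\mathcal C$ of $n$ elements and a family $\mathcal S$ of $m$ subsets of $\mathcal C$, from which a cheapest cover must be selected. In Quadratic Set Covering, pairs of sets also have a price: a cover with characteristic vector $s$ costs $\sum_i w_is_i+\sum_{i<j}w_{ij}s_is_j$.

Escoffier and Hammer [11], motivated by Logical Analysis of Data, began the study of its approximability. They proved that general nonnegative weights allow no useful guarantee, and that the right order in the convex case is $\ln^2 n$. For the unweighted version, where $w_i=1$ and $w_{ij}\in\{0,1\}$, they obtained a lower bound of order $\ln^2 n$ and an $O(n)$-approximation, and left the gap as an open question.

We show that their algorithm has the optimal order and that the best constant is $1/2$, provided that FPT ≠ W[1]. The constant has a simple meaning. If all sets are singletons, an arbitrary minimal cover costs at most $n+\binom n2$, while the optimum is at least $n$. Our lower bound says that, even when a cover without conflicts exists, a polynomial algorithm cannot always find one in which $n^{1+\varepsilon}$ of these $\binom n2$ conflicts are avoided.

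Section 2 contains the definitions, the hypotheses and the closest earlier results.

In section 3, we prove that ratio $n/2-n^\varepsilon$ is not achievable in polynomial time unless FPT = W[1]. The same conclusion follows from the Satisfiability Hypothesis of Stearns and Hunt. The proof is a deterministic reduction from Clique and does not use the PCP theorem.

Section 4 gives the matching algorithm, with ratio $\max(1,n/2-t)$ for any constant $t$ and for sets of any size. It also shows that ratio $\varepsilon n$ is achievable in quasi-polynomial time. Our lower bound therefore cannot be turned into an NP-hardness result, unless NP has quasi-polynomial algorithms.

Section 5 lists the questions that remain.

## 2 Preliminaries

### 2.1 The problems

**Definition 1** *An instance of 0-1 Quadratic Set Covering is a Set Covering instance $(\mathcal C,\mathcal S)$ together with a graph on $\mathcal S$, whose edges are called conflicts. The cost of a cover is the number of its sets plus the number of conflicts between them.*

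The conflicts are the pairs with $w_{ij}=1$. As in [11], a subset may occur several times in $\mathcal S$. An algorithm has ratio $\rho(n)$ if it always returns a cover of cost at most $\max(1,\rho(n))\cdot opt$. An optimal cover is inclusion-minimal and so has at most $n$ sets. Instances with bounded $n$ are therefore polynomially solvable, and only large $n$ matters.

**Definition 2** *A complete 2-CSP consists of $n$ variables, an explicit nonempty list of labels for each variable, and a compatibility relation between the labels of any two distinct variables. A labeling selects one label per variable. Its compatibility graph joins two variables when their labels are compatible. The instance is satisfiable if this graph is complete for some labeling.*

### 2.2 Hypotheses and known results

We write $\log$ for the logarithm in base 2. Either of the following hypotheses suffices for our lower bounds.

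- FPT ≠ W[1]. Equivalently [9], the existence of a clique of size $\kappa$ in a graph with $N$ vertices cannot be decided in time $f(\kappa)N^{O(1)}$, for any computable $f$.
- The Satisfiability Hypothesis, or SH [17]. Equivalently [15, Lemma 2.1], 3-Sat with $M$ clauses cannot be decided in time $2^{O(M^{1-\gamma})}$, for any $\gamma>0$.

SH is not affected by the refutations of the Exponential Time Hypothesis (ETH) announced in [7, 16]; see [15]. We use the two hypotheses only through the following standard observation.

**Proposition 3** *Assume FPT ≠ W[1] or SH. Then, for every $\delta\in(0,1)$, Clique restricted to $\kappa\le(\log N)^\delta$ has no polynomial algorithm.*

Suppose that it has one. The other instances satisfy $N<2^{\kappa^{1/\delta}}$, so exhaustive search solves them in a time bounded by a function of $\kappa$. Thus FPT = W[1].

Next, split the $M$ clauses of a 3-Sat formula into $\kappa=\lfloor M^{\delta/2}\rfloor$ groups of at most $\lceil M/\kappa\rceil$ clauses. Create a vertex for each group and each assignment to its variables that satisfies it. Join consistent assignments of different groups, and add isolated vertices until $N=\kappa\, 8^{\lceil M/\kappa\rceil}$. For large $M$, the formula is satisfiable exactly when there is a clique of size $\kappa$. Since $\log N\ge\sqrt M$, we have $\kappa\le(\log N)^\delta$. The algorithm then runs in time $2^{O(M^{1-\delta/2})}$, so SH fails as well. ∎

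Apart from [11], the closest earlier results are the following.

- Under ETH, Aaronson, Impagliazzo and Moshkovitz [1] ruled out polynomial approximation schemes for dense 2-CSPs. Under the same hypothesis, Dinur and Manurangsi [8] proved that, for every $\rho>0$, no polynomial algorithm distinguishes satisfiable complete 2-CSPs from those in which less than a fraction $2^{(\log n)^{1/2+\rho}}/n$ of the pairs can be compatible. Their gap is slightly larger than ours, and would give our lower bound under ETH. Their argument may well adapt to SH, but it starts from a short PCP for 3-Sat and gives no conclusion from FPT ≠ W[1].
- Manurangsi, Rubinstein and Schramm [14] excluded ratio $o(k)$ for the related Densest $k$-Subgraph problem, under an average-case hypothesis on planted cliques.
- Following Lin [13], Chen, Laekhanukit and Zheng [5] proved that it is W[1]-hard to decide whether a $K$-partite graph has a clique of size $K$ or no clique of size $K^\varepsilon$. This bounds the cliques of a compatibility graph. We need to bound its edges, and a graph without large cliques may still contain almost all possible edges.

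## 3 Lower bounds

### 3.1 Statement and consequences

**Proposition 4** *Assume FPT ≠ W[1] or SH. For every $\varepsilon\in(0,1)$, 0-1 Quadratic Set Covering has no polynomial algorithm with ratio $n/2-n^\varepsilon$, even if every set is a singleton.*

We derive this from the following reduction, whose proof occupies sections 3.2 to 3.5.

**Proposition 5** *For every $\varepsilon\in(0,1)$ there are constants $\delta\in(0,1)$, $A\ge2/\varepsilon$ and $N_0$, and a deterministic polynomial algorithm with the following behavior. It receives a graph $G$ with $N\ge N_0$ vertices and at least one edge, and an integer $2\le\kappa\le(\log N)^\delta$. It returns a complete 2-CSP with $n=\Theta((\log N)^A)$ variables such that:*

- *if $G$ has a clique of size $\kappa$, the 2-CSP is satisfiable;*
- *otherwise, the compatibility graph of every labeling has fewer than $n^{1+\varepsilon}$ edges.*

Together with proposition 3, this gives:

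**Corollary 6** *Assume FPT ≠ W[1] or SH. For every $\varepsilon\in(0,1)$, no polynomial algorithm distinguishes satisfiable complete 2-CSPs from those in which every labeling has fewer than $n^{1+\varepsilon}$ compatible pairs.*

To obtain proposition 4, take the variables as elements, and create a copy of the singleton $\{z\}$ for each label of the variable $z$. Two sets are in conflict when they are incompatible labels of distinct variables. In the satisfiable case, $opt=n$. In the other case, every cover contains a labeling, so
$$opt>n+\binom n2-n^{1+\varepsilon}>n\left(\frac n2-n^\varepsilon\right).$$
An algorithm with ratio $n/2-n^\varepsilon$ would separate the two cases. ∎

Repeated sets can be avoided if we do not insist on singletons. Run the reduction with $\varepsilon/2$ and add $\lceil\log m\rceil=O(n^{\varepsilon/4})$ new elements. Extend each set by a different subset of them, and add one conflict-free set made of all the new elements. The optimum is now either at most $n+1$ or more than $(n+1)(n/2-n^{\varepsilon/2})$, which is a sufficient gap.

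In these instances $m$ is much larger than $n$. The constant $1/2$ does not depend on this feature.

**Corollary 7** *Assume FPT ≠ W[1] or SH. For every $\varepsilon\in(0,1/2)$, no polynomial algorithm has ratio $(1/2-\varepsilon)n$, even if all sets are singletons and $m\le n^{1+\varepsilon}$.*

Start from a complete 2-CSP with $\nu$ variables and at most $\Lambda$ labels per variable. Create $R$ elements for each variable, each element with its own singleton for each label. As before, conflicts join incompatible labels of distinct variables. We have $n=\nu R$, and $opt=n$ in the satisfiable case.

Suppose instead that every labeling has at least $I$ incompatible pairs. Given a cover, keep one set per element, and draw at random one of the $R$ elements of each variable. The result is a labeling, and each conflict between kept sets appears in it with probability $1/R^2$. Hence $opt\ge R^2I$.

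Proposition 5 with exponent $1/2$ gives $I\ge\binom\nu2-\nu^{3/2}$, so $opt\ge(1/2-o(1))n^2$. Taking $R=\Lambda^{\lceil1/\varepsilon\rceil}$ ensures that $m\le n\Lambda\le n^{1+\varepsilon}$. ∎

The same copying can be applied to the 3-colorability instances used in [11], with $I=1$ and $R=\nu^{\lceil2/\varepsilon\rceil}$. It gives the weaker gap $n/\nu^2>n^{1-\varepsilon}$ under P ≠ NP alone, with every element in three sets.

Here is the plan for proposition 5. We encode a clique as a matrix $W$ which is subject to $n$ tests, each reading four linear combinations of its rows. If there is no clique, any $W$ passes only a few tests. The matrix is too large to serve as a label, so a label holds the data for one test and a few linear combinations of the columns. A compatibility graph with many edges has many short disjoint paths. Column data propagate along these paths and force many tests to refer to a single matrix.

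### 3.2 Encoding a clique

We use two classical tools from probabilistically checkable proofs: low-degree extensions and division by a vanishing polynomial (see [3, 4]). Let $h\ge\kappa$ be an integer, let $q\ge h^2$ be a prime, and put
$$\mathbb F=\mathbb F_q,\qquad r=\lceil\log N/\log h\rceil,\qquad b=2h^3,\qquad s=\kappa+2b.$$

**Proposition 8** *Let $\kappa\ge2$ and let $G$ have at least one edge. For each $z\in\mathbb F$ there are a matrix $M_z\in\mathbb F^{4\times s}$ and a nonempty set $\mathcal A_z\subseteq\mathbb F^{4\times r}$ such that:*

- *if $G$ has a clique of size $\kappa$, some $W\in\mathbb F^{s\times r}$ satisfies $M_zW\in\mathcal A_z$ for all $z$;*
- *otherwise, every $W\in\mathbb F^{s\times r}$ satisfies $M_zW\in\mathcal A_z$ for fewer than $rs$ values of $z$.*

*Computing $M_z$ and testing membership in $\mathcal A_z$ take time polynomial in $N$ and $q$.*

Let $H=\{0,\dots,h-1\}\subseteq\mathbb F$, and identify the vertices of $G$ with distinct points of $H^r$. Let $\pi$ be the monic polynomial of degree $h$ whose roots are the elements of $H$. Let $P$ be the polynomial in $2r$ variables, of degree less than $h$ in each, that equals 0 on pairs of adjacent vertices and 1 on the rest of $H^r\times H^r$. It can be evaluated by interpolation from these $h^{2r}\le(hN)^2$ values.

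Choose distinct points $\zeta_{ij}\in\mathbb F$, one for each ordered pair of distinct indices $i,j\le\kappa$. There are fewer than $h^2$ of them. Put $V(z)=\prod_{i\ne j}(z-\zeta_{ij})$. For $l\le\kappa$, choose polynomials $\lambda_l$ and $\mu_l$ of degree less than $h^2$ such that $\lambda_l(\zeta_{ij})$ is the indicator of $l=i$, and $\mu_l(\zeta_{ij})$ is the indicator of $l=j$.

We read the first $\kappa$ rows of $W$ as vectors $v_1,\dots,v_\kappa\in\mathbb F^r$. We read the other $2b$ rows as the coefficients of two polynomials $Q(z)$ and $R(z)$, of degree less than $b$ and with values in $\mathbb F^r$. Set
$$x(z)=\sum_l\lambda_l(z)v_l,\qquad y(z)=\sum_l\mu_l(z)v_l,$$
so that $x(\zeta_{ij})=v_i$ and $y(\zeta_{ij})=v_j$.

The vectors $x(z),y(z),Q(z),R(z)$ are linear combinations of the rows of $W$, with coefficients independent of $W$. Let $M_z$ be the matrix of these coefficients. Let $\mathcal A_z$ consist of the matrices whose four rows $x,y,Q,R$ satisfy
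$$\pi(x_c)=V(z)Q_c\quad(c=1,\dots,r),\qquad P(x,y)=V(z)\sum_{c=1}^r z^{b(c-1)}R_c.\tag{1}$$
This set is nonempty: take an edge $(x,y)$ and $Q=R=0$.

Suppose that $v_1,\dots,v_\kappa$ form a clique. The polynomials $\pi(x_c(z))$ and $P(x(z),y(z))$ vanish at every $\zeta_{ij}$, so $V$ divides them. Their degrees are less than $b$ and $rb$ respectively. The quotients of the former define $Q$. The quotient of the latter, cut into $r$ blocks of $b$ coefficients, defines $R$. The resulting $W$ passes every test.

Conversely, suppose that some $W$ passes $rs$ tests. After substituting $x(z),y(z),Q(z),R(z)$, both sides of each equation in (1) have degree less than $rb+h^2\le rs$. These equations are therefore polynomial identities. Evaluating them at the points $\zeta_{ij}$ shows that every $v_i$ lies in $H^r$ and that $P(v_i,v_j)=0$ for $i\ne j$. So the $v_i$ are pairwise adjacent vertices of $G$. ∎

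### 3.3 Short disjoint paths

The next statement is purely graph-theoretic. The count of walks in its proof adapts the argument of Dinur and Manurangsi on red/blue graphs [8].

**Proposition 9** *For every $\varepsilon\in(0,1)$ there are an integer $L$ and a real $\eta\in(0,\varepsilon)$ such that, for large $n$, every graph with $n$ vertices and at least $n^{1+\varepsilon}$ edges contains a set $U$ of $\lceil n^\eta\rceil$ vertices with the following property. Any two vertices of $U$ are joined by $\lceil n^\eta\rceil$ paths whose interiors are pairwise disjoint and have at most $L$ vertices each.*

A path reduced to an edge has an empty interior and may be listed several times.

Put $\ell=\lceil4/\varepsilon\rceil$, $L=2\ell$, $\eta=\varepsilon/(4\ell^2)$ and $k=n^{\varepsilon/2}$. Repeatedly deleting vertices of degree less than $n^\varepsilon$ leaves a nonempty subgraph $\Gamma$ of minimum degree at least $n^\varepsilon$. We work in $\Gamma$.

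Call two distinct vertices *linked* if, after the deletion of any set of at most $k$ other vertices, they are still joined by a path of length at most $\ell$. Each vertex is also linked to itself. Call a walk $u_0,\dots,u_i$ *loose* if $u_a$ and $u_{a'}$ are not linked whenever $a'\ge a+2$. A loose walk is a path, and its subwalks are loose.

For $1\le i\le\ell$, at most $(k\ell)^{i-1}$ loose walks of length $i$ have given ends. This is clear for $i=1$. If $i\ge2$ and there is such a walk, then its ends are not linked. So some set of at most $k$ vertices meets the interior of every such walk. Choose the vertex met and its position, and apply induction to the two pieces. This gives the bound $k\ell\,(k\ell)^{i-2}$.

Now take a simple random walk $u_0,\dots,u_\ell$ started from the stationary distribution. Given $u_0$, each walk has probability at most $n^{-\varepsilon\ell}$. The walk is therefore loose with probability at most
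$$n(k\ell)^\ell n^{-\varepsilon\ell}\le\ell^\ell/n\le1/2.$$
There are at most $\ell^2/2$ pairs of nonconsecutive positions. For one of them, say $a<a'$, the vertices $u_a$ and $u_{a'}$ are linked with probability at least $\beta=1/\ell^2$.

By reversibility, given $u_{a+1},\dots,u_{a'-1}$, these two vertices are independent uniform neighbors of $u_{a+1}$ and $u_{a'-1}$. Fixing the intermediate vertices suitably, we get sets $X$ and $Y$, each of size at least $n^\varepsilon$, such that a fraction at least $\beta$ of the pairs in $X\times Y$ are linked.

Let $Y_x$ be the set of vertices of $Y$ linked to $x$, and let $X'=\{x\in X:|Y_x|\ge\beta|Y|/2\}$. Then $|X'|\ge\beta n^\varepsilon/2$. Call $x,x'\in X'$ *close* if $|Y_x\cap Y_{x'}|\ge\beta^2|Y|/16$. Among any $4/\beta=4\ell^2$ vertices of $X'$, two are close. Otherwise, by inclusion-exclusion, the union of their sets $Y_x$ would have size at least $(2-1/2)|Y|$.

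By the Erdős–Szekeres bound [10], a graph with at least $u^{j-1}$ vertices has a clique of size $u$ or an independent set of size $j$. Since $\lceil n^\eta\rceil^{4\ell^2-1}=o(n^\varepsilon)$, the set $X'$ contains $\lceil n^\eta\rceil$ pairwise close vertices. They form $U$.

Finally, we build the paths between $x,x'\in U$ one at a time. Let $Z$ be the union of the interiors already used, so that $|Z|\le Ln^\eta\le k$. As $x$ and $x'$ are close, some $y\notin Z\cup\{x,x'\}$ is linked to both. Thus $\Gamma-Z$ contains a walk of length at most $2\ell$ from $x$ to $x'$, and this walk contains the next path. ∎

### 3.4 Choosing the columns

Suppose that each variable $z$ is given a subset $T_z$ of an index set $J$. We say that a set $B$ of variables *carries* $j\in J$ if $j\in T_z$ for all $z\in B$. In particular, the empty set carries every index. For integers $L\ge1$ and $s\ge2$, put
$$d=8(2s)^L,\qquad K=d^2(s+1).$$

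**Proposition 10** *For every $L$ there is an integer $C\ge1$ with the following property. Given $s\ge2$ and $n\le2^s$ variables, one can construct in time polynomial in $n$ and $s$ a set $J$ with $K\le|J|\le s^C$, and subsets $T_z\subseteq J$, such that:*

*(i) $|T_z|\le|J|/s$ for every variable $z$;*

*(ii) if $1\le i\le K$ and $B_1,\dots,B_i$ are pairwise disjoint sets of at most $L$ variables each, then the fraction of indices carried by none of them is at most $d/(4i)$.*

We use polynomial hashing. Take a prime $p$ between $L^2K^3s$ and twice this number. Number the variables from $0$ to $n-1$. Let $f_z$ be the polynomial over $\mathbb F_p$, of degree less than $s$, whose coefficients are the binary digits of $z$. Fix a set $I\subseteq\mathbb F_p$ of size $\lfloor p/s\rfloor$. Its density lies between $1/(2s)$ and $1/s$.

Let $J$ be the set of pairs $(y,\varphi)$, where $y\in\mathbb F_p$ and $\varphi$ is a polynomial over $\mathbb F_p$ of degree less than $2L$. Then $|J|=p^{2L+1}$ satisfies the required bounds. Define
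$$T_z=\{(y,\varphi):\varphi(f_z(y))\in I\}.$$
The density of $T_z$ equals that of $I$, which proves (i).

For (ii), draw $(y,\varphi)$ uniformly. The probability that $f_z(y)=f_{z'}(y)$ for two distinct variables of $B_1\cup\dots\cup B_i$ is at most $(LK)^2s/p\le1/K$.

Fix a value of $y$ without such a collision. The values of $\varphi$ at any $2L$ distinct points are independent and uniform. So the $i$ events "$B_l$ carries $(y,\varphi)$" are pairwise independent, and each has probability at least $(2s)^{-L}$. The number of events that occur has variance at most its mean. By Chebyshev's inequality, it is zero with probability at most $(2s)^L/i$. The total is at most $1/K+(2s)^L/i\le d/(4i)$. ∎

### 3.5 The reduction

We now prove proposition 5.

**Parameters.** Given $\varepsilon$, take $L$ and $\eta$ from proposition 9, and $C$ from proposition 10. Put
$$\delta=\frac1{6C},\qquad A=\lceil2/\eta\rceil,\qquad h=\lceil(\log N)^\delta\rceil.$$
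Let $q$ be a prime between $\lceil\log N\rceil^A$ and twice this number. Define $r,s,M_z,\mathcal A_z$ as in section 3.2, and $d,K$ as in section 3.4. The variables are the elements of $\mathbb F$, so $n=q$.

We have $h\le s\le5h^3$, whence $s^C=O(\sqrt{\log N})$. Also $r=\Theta(\log N/\log\log N)$ and $d\le K\le s^C$. For large $N$, it follows that
$$s^C\le r,\qquad \max(h^2,3r)\le q\le2^s,\qquad \max(rs+d,K)\le(\log N)^2\le n^\eta.\tag{2}$$

Construct $J$ and the sets $T_z$ by proposition 10. Then duplicate all indices the same number of times, so that $2r\le|J|\le3r$. Properties (i) and (ii) are preserved. Give each $j\in J$ a different point $\gamma_j\in\mathbb F$, and let $g_j$ be the column vector $(1,\gamma_j,\dots,\gamma_j^{r-1})^{t}$. Any $r$ of these vectors are linearly independent.

**Construction.** A label of the variable $z$ consists of:

- a matrix $a_z\in\mathcal A_z$;
- a column vector $u_{z,j}\in\mathbb F^s$ for each $j\in T_z$.

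Labels of distinct variables $z$ and $z'$ are compatible when both of the following conditions hold:

- (C1) $u_{z,j}=u_{z',j}$ for all $j\in T_z\cap T_{z'}$;
- (C2) $a_zg_j=M_zu_{z',j}$ for all $j\in T_{z'}$, and $a_{z'}g_j=M_{z'}u_{z,j}$ for all $j\in T_z$.

Checking rows against columns is the principle of the bivariate test of [3], and a check of this kind is also used in [5].

By (i), a variable has at most $q^{4r+|J|}\le q^{7r}$ labels. This is $N^{O(1)}$, because $\log q=O(\log\log N)$. Hence the construction takes polynomial time.

**Completeness.** If $G$ has a clique of size $\kappa$, take $W$ from proposition 8. The labels $a_z=M_zW$ and $u_{z,j}=Wg_j$ are pairwise compatible.

**Soundness.** Suppose that $G$ has no such clique, but that the compatibility graph of some labeling has at least $n^{1+\varepsilon}$ edges. Let $U$ be given by proposition 9. By (2), we can select disjoint sets $U_1,O\subseteq U$ with $|U_1|=rs$ and $|O|=d$.

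By proposition 8, the linear system $M_zW=a_z$ $(z\in U_1)$ has no solution $W$. View each row of each $M_z$ as giving one equation. Choose a basis among these rows, which has at most $s$ members, and solve the corresponding equations. Some other equation fails, although its row is a combination of the basis. This yields a set $U_0\subseteq U_1$ with $|U_0|\le s+1$, and row vectors $\theta_z\in\mathbb F^4$, such that
$$\sum_{z\in U_0}\theta_zM_z=0\qquad\text{and}\qquad e:=\sum_{z\in U_0}\theta_za_z\ne0.\tag{3}$$

For each pair $(z,o)\in U_0\times O$, fix $K$ paths from $z$ to $o$ as in proposition 9. Call an index $j$ *good* if:

- $j\in T_o$ for at least one $o\in O$;
- for every pair $(z,o)\in U_0\times O$, the interior of one of its $K$ paths carries $j$.

Apply (ii) to the $d$ singletons of $O$, and then to the $K$ interiors of each pair. The fraction of indices that are not good is at most
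$$\frac14+(s+1)d\cdot\frac d{4K}=\frac12.$$
There are thus at least $r$ good indices.

Let $j$ be good, and fix $o\in O$ with $j\in T_o$. Each $z\in U_0$ is joined to $o$ by a path $z,z_1,\dots,z_i=o$ such that $j$ belongs to $T_{z_1},\dots,T_{z_i}$. Condition (C1) gives $u_{z_1,j}=u_{o,j}$. Condition (C2) on the first edge then gives $a_zg_j=M_zu_{o,j}$. By (3),
$$eg_j=\Big(\sum_{z\in U_0}\theta_zM_z\Big)u_{o,j}=0.$$
So the vector $e\in\mathbb F^r$ is orthogonal to $r$ independent vectors, and $e=0$. This contradicts (3) and completes the proof of proposition 5. ∎

## 4 Positive results

The lower bound uses only singletons. With larger sets an algorithm may also choose too many sets, and this error is squared in the cost. Nevertheless, the threshold does not increase.

**Proposition 11** *For every integer $t\ge1$, 0-1 Quadratic Set Covering has a deterministic algorithm with ratio $\max(1,n/2-t)$ and running time $(n+m)^{O(t)}$.*

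We need a bound for the usual Set Covering problem. The algorithm below is the modified greedy heuristic of Goldschmidt, Hochbaum and Yu [12], and we analyze it with Chvátal's prices [6].

**Proposition 12** *A polynomial algorithm finds a cover whose size $a$ satisfies*
$$a\le\sqrt{np}\qquad\text{and}\qquad a\le p\,(1+\ln(n/p)),$$
*where $p$ is the size of any inclusion-minimal cover.*

As long as some set contains at least three uncovered elements, choose a set containing the most, and share a price of 1 equally among the newly covered elements. Afterwards every set contains at most two uncovered elements. Cover these optimally by means of a maximum matching.

Use the minimal cover to partition $\mathcal C$ into nonempty parts of sizes $k_1,\dots,k_p$, each contained in one of its sets. The second phase uses at most one set for each part that the first phase has not finished. Charge 1 to each such part.

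List the elements of a part in the order in which they are covered. If the $j$-th element from the end is covered in the first phase, it pays at most $1/\max(j,3)$. The last element pays nothing when the part is charged for the second phase. A part of size $k$ therefore pays at most
$$\phi(k)=1+\sum_{j=2}^k\frac1{\max(j,3)}.$$

Clearly $\phi(k)\le1+\ln k$. We also have $\phi(k)\le\sqrt k$: the first three values are $1$, $4/3$ and $5/3$, and $1/k\le\sqrt k-\sqrt{k-1}$ for $k\ge4$. Both bounds now follow from $a\le\sum_i\phi(k_i)$ by concavity. ∎

We turn to proposition 11. If $n<10^6t$, we solve the instance by enumeration. Otherwise, put $\tau=2t+1$ and return the cheapest of the following covers.

- The cover given by proposition 12.
- One cover for each choice of $\mathcal T\subseteq\mathcal G\subseteq\mathcal S$ with $|\mathcal T|=\tau$ and $|\mathcal G|\le1200\tau$. Take the sets of $\mathcal G$, and delete every other set in conflict with a member of $\mathcal T$. Then cover the remaining elements by proposition 12, if this is possible.

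Let $\mathcal S^*$ be an optimal cover, with $p$ sets and $e$ conflicts, so that $opt=p+e$. The first cover has $a\le n$ sets and costs at most $a^2$.

If $e\ge3n$, its ratio is at most $n/3$. If $x=p/n\le1/100$, its ratio is at most
$$n\,x\,(1+\ln(1/x))^2\le n/3,\tag{4}$$
since the left side is increasing on this range. As $n/3\le n/2-t$, we may assume that $p>n/100$ and $e<3n$.

The conflict graph on $\mathcal S^*$ now has average degree less than 600. So at least $p/2$ of its vertices have degree less than 1200. Let $\mathcal T$ consist of $\tau$ of them, and let $\mathcal G$ consist of $\mathcal T$ and its neighbors in $\mathcal S^*$. Its size $g$ satisfies $g\le1200\tau\le p/2$.

For this choice, no set of $\mathcal S^*$ is deleted. Each set of $\mathcal S^*$ contains an element that no other set of $\mathcal S^*$ covers. Hence at most $n-g$ elements remain, and $\mathcal S^*\setminus\mathcal G$ is a minimal cover of them. By proposition 12 and the Cauchy–Schwarz inequality, the resulting cover has size
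$$a\le g+\sqrt{(n-g)(p-g)}\le\sqrt{np}.$$

None of the $a-g$ new sets is in conflict with a member of $\mathcal T$. The cost is therefore at most $a(a+1)/2-\tau(a-g)$. This expression is increasing for $a\ge\tau$, and we have $a\ge g\ge\tau$. Using $\sqrt{np}\ge p$ and $g\le p/2$, we bound the cost by
$$\frac{np}2-\Big(\tau-\frac12\Big)\sqrt{np}+\tau g\le\frac{np}2-\frac{\tau-1}2\,p\le\Big(\frac n2-t\Big)opt.$$
This proves proposition 11. ∎

The last result explains why proposition 4 is not stated under P ≠ NP. It uses the exhaustive sampling method of Arora, Karger and Karpinski [2].

**Proposition 13** *For every fixed $\varepsilon\in(0,1)$, 0-1 Quadratic Set Covering has a deterministic algorithm with ratio $\max(1,\varepsilon n)$ and running time $(n+m)^{O(\log m)}$.*

Keep the notation $\mathcal S^*,p,e$, and let $n$ be large. By the left side of (4), there is a constant $\xi\in(0,1)$ such that proposition 12 gives ratio $\varepsilon n$ when $p\le\xi n$. It also does so when $e\ge n/\varepsilon$. In the remaining case, it is enough to find a cover of cost at most $4\gamma n^2$, where $\gamma=\varepsilon\xi/4$.

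First choose sets as long as one of them covers at least $1/\gamma$ new elements. We will then add at most one set per remaining element, so the final cover has at most $n$ sets. The first step chooses at most $\gamma n$ sets, and they take part in at most $\gamma n^2$ conflicts.

For each remaining element $c$, let $\sigma(c)\in\mathcal S^*$ contain $c$. Write $w(S,S')$ for the indicator of a conflict, and put $D^*_S=\sum_cw(S,\sigma(c))$. Every set contains fewer than $1/\gamma$ remaining elements, so
$$\sum_cD^*_{\sigma(c)}\le2e/\gamma^2=O(n).$$

By Hoeffding's inequality and a union bound, some sample of $O(\gamma^{-2}\log m)$ of the sets $\sigma(c)$ gives estimates $D_S$ with $|D_S-D_S^*|\le\gamma n$ for all $S$. We try every possible sample. For each one, we solve the following linear program, with a variable $x_{cS}\ge0$ for each remaining element $c$ and each set $S\ni c$:
$$\left\{\begin{array}{lll}\min&\sum_{c,S}D_Sx_{cS}&\\ \text{s.t.}&\sum_Sx_{cS}=1&\text{for every }c,\\ &\sum_{c,S'}w(S,S')x_{cS'}\le D_S+\gamma n&\text{for every }S.\end{array}\right.$$

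For the right sample, $\sigma$ gives a feasible solution of value at most $\gamma n^2+O(n)$. Let each element $c$ independently choose $S$ with probability $x_{cS}$. The expected number of conflicts among these sets is at most
$$\sum_{c,S}x_{cS}(D_S+\gamma n)\le2\gamma n^2+O(n).$$
The method of conditional expectations, applied to the number of pairs of elements whose choices conflict, makes this step deterministic. The total cost is at most $3\gamma n^2+O(n)\le4\gamma n^2$. ∎

## 5 Discussion

Under FPT ≠ W[1] or SH, propositions 4 and 11 settle the unweighted question of [11]. One may subtract any constant from the ratio $n/2$ in polynomial time, but no fixed power $n^\varepsilon$. We do not know whether a slowly growing term, such as $\log n$, can be excluded under FPT ≠ W[1].

The number of variables in proposition 5 grows with $N$, and not only with $\kappa$. Corollary 6 therefore concerns polynomial algorithms. It does not exclude algorithms that are fixed-parameter tractable in the number of variables.

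Finally, elements have unbounded frequency in the instances that give the constant $1/2$. When every element lies in at most three sets, the remark after corollary 7 still excludes ratio $n^{1-\varepsilon}$ unless P = NP. We have not determined the exact order of the best ratio in that case.

## References

[1] Aaronson S., Impagliazzo R. and Moshkovitz D.: AM with multiple Merlins. Proceedings of CCC'14 (2014):44–55.

[2] Arora S., Karger D. and Karpinski M.: Polynomial time approximation schemes for dense instances of NP-hard problems. J. Comput. System Sci. **58** (1999):193–210.

[3] Arora S. and Safra S.: Probabilistic checking of proofs: a new characterization of NP. J. ACM **45** (1998):70–122.

[4] Ben-Sasson E. and Sudan M.: Short PCPs with polylog query complexity. SIAM J. Comput. **38** (2008):551–607.

[5] Chen Y., Laekhanukit B. and Zheng Y.: Subspace recovery and polynomial inapproximability of parameterized k-Clique. arXiv:2612.22155 (2026).

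[6] Chvátal V.: A greedy heuristic for the set covering problem. Math. Oper. Res. **4** (1979):233–235.

[7] Claude (Anthropic): A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, October 2026.

[8] Dinur I. and Manurangsi P.: ETH-hardness of approximating 2-CSPs and Directed Steiner Network. Proceedings of ITCS'18 (2018). arXiv:1805.03867.

[9] Downey R. G. and Fellows M. R.: Parameterized Complexity. Springer (1999).

[10] Erdős P. and Szekeres G.: A combinatorial problem in geometry. Compositio Math. **2** (1935):463–470.

[11] Escoffier B. and Hammer P. L.: Approximation of the Quadratic Set Covering problem. DIMACS Technical Report 2005-09 (2005).

[12] Goldschmidt O., Hochbaum D. S. and Yu G.: A modified greedy heuristic for the set covering problem with improved worst case bound. Information Processing Letters **48** (1993):305–310.

[13] Lin B.: Constant approximating k-Clique is W[1]-hard. Proceedings of STOC'21 (2021).

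[14] Manurangsi P., Rubinstein A. and Schramm T.: The Strongish Planted Clique Hypothesis and its consequences. Proceedings of ITCS'21 (2021). arXiv:2011.05555.

[15] MIT Hardness Group, Brunner J., Demaine E. D., Frei F., Gomez T., Hecher M., Li J. and Lynch J.: ETH is dead, long live SH. arXiv:2611.02650 (2026).

[16] OpenAI: The Exponential Time Hypothesis is false. Preprint, October 2026.

[17] Stearns R. E. and Hunt H. B. III: Power indices and easier hard problems. Mathematical Systems Theory **23** (1990):209–225.
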